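\documentclass[journal,compsoc]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm,algorithmic}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
\newcommand\norm[1]{\lVert #1\rVert}
\newcommand\R{\mathbb{R}}
\newcommand\sP{\mathcal{P}}
\newcommand\sQ{\mathcal{Q}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\begin{document}

\title{The exact prox of iterated $\ell_1/\ell_\infty$ tensor norms, faster than sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
The $\ell_{1,\infty}$ norm of a matrix is a maximum of sums of absolute values. B\'ejar, Dokmani\'c and Vidal expressed its proximal operator as a column-wise soft-thresholding and gave a finite algorithm for the thresholds, and Condat recently found a linear-time algorithm. We extend these results from two levels of sums and maxima to any number of levels. For a norm with $N$ coordinates and $d$ levels, the proximal operator is again a soft-thresholding, and we compute it exactly and deterministically in $O(N\min\{d^2,\log d+\log\log N\})$ operations. The cost is linear, hence optimal, at every fixed depth. It is $O(N\log\log N)$, with an absolute constant, for the mixed $\ell_1/\ell_\infty$ norms of tensors of any order. The same bounds hold for projection onto the norm balls. The main tool is a small lower approximation of a convex curve, with error measured by area, that stays accurate under sums and inversions and certifies exact pruning steps.
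\end{abstract}
\begin{IEEEkeywords}
Proximal operator, mixed norm, tensor, Hanner polytope, prune and search.
\end{IEEEkeywords}}

\maketitle

\section{Introduction}

\IEEEPARstart{A}{} proximal or projected gradient method solves a small regularized least-squares problem at every iteration. Which regularizers are usable therefore depends on how quickly that problem can be solved. For the $\ell_1$ and $\ell_\infty$ norms, and for the two matrix norms that combine them, linear time suffices. This paper studies what happens when the two norms are combined repeatedly.

\subsection{Motivation}

For a matrix $\bm X\in\R^{n\times m}$ with columns $\bm x_i$, we write $\norm{\bm X}_{1,\infty}=\max_i\norm{\bm x_i}_1$, as in \cite{bdv}. Its dual $\sum_i\norm{\bm x_i}_\infty$ is used to select features shared by several tasks \cite{quattoni}. Both norms have two levels. A third level appears if each feature is encoded by several coefficients, as in the constraint
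\begin{equation}\label{eq:three}
\sum_i\max_j\sum_l|x_{ijl}|\le\tau .
\end{equation}
The same set describes a joint budget $\sum_i\norm{\bm W_i}_{1,\infty}\le\tau$ on the induced $\ell_1$ norms of the layers of a network. More generally, a tensor can be measured by choosing $\ell_1$ or $\ell_\infty$ for each of its modes.

Each new level makes the thresholds of the levels below depend on one more unknown. If these unknowns are found by nested searches, the costs of the searches multiply. One can instead compute the dependence on all parameter values at once, but this sorts the data even when there is a single level. Our aim is an exact method that avoids both expenses.

\subsection{Prior work}

Projection onto the $\ell_1$ ball takes linear time \cite{brucker}. For matrices, Quattoni et al.\ \cite{quattoni} obtained an exact $O(nm\log(nm))$ algorithm, which was followed by root-search methods \cite{sra,chau}. B\'ejar, Dokmani\'c and Vidal \cite[Props.~1 and~2]{bdv} described the $\ell_{1,\infty}$ prox as a soft-thresholding with one threshold per column, and proved that their iteration finds the thresholds in finitely many steps. Later exact methods use semismooth Newton steps \cite{chu} or heaps \cite{pcb}. The best worst-case bound is Condat's $O(nm)$ \cite{condat}, obtained by a two-level search with weighted medians.

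Less is known beyond two levels. The multi-level tensor maps of Perez and Barlaud \cite{pb} return a point of the ball which in general is not the nearest one. The hierarchical norms of \cite{jenatton} are sums over nested groups and form a different family. Our projection problem can be read as a convex-cost flow problem on a series--parallel network. For such networks Tamir \cite{tamir} gave a strongly polynomial algorithm for quadratic costs, and Booth and Tarjan \cite{bt} an $O(N\log N)$ algorithm for linear costs on $N$ edges. We know of no earlier exact $o(N\log N)$ algorithm for three or more levels, even for \eqref{eq:three}.

We use several ideas from elsewhere. Adding monotone curves along alternating axes is classical for series--parallel networks and slicing floorplans \cite{stockmeyer}. Lemma~\ref{lem:explicit} adapts the search-tree merging of \cite{bt,shi}. Section~\ref{sec:exact} is a recursive form of the weighted-median pruning of \cite{condat}, which has roots in \cite{fj,zemel}. Preprocessing small parts of a tree to speed up a search appears in \cite{frederickson}, and approximating a convex curve by a few tangents is standard \cite{rote}.

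\subsection{Contributions}

We treat every norm built from the absolute values of $N$ coordinates by $d$ levels of sums and maxima, each coordinate being used once. We first extend the thresholding formula of \cite{bdv} to this class. Our main result, Theorem~\ref{thm:main}, is that the thresholds can be computed exactly in
\[
O\big(N\min\{d^2,\ \log d+\log\log N\}\big)
\]
operations in the worst case. At $d=2$ this equals Condat's bound, which is optimal. The theorem extends that optimal bound to every fixed depth, and it gives $O(N\log\log N)$ for tensors of unrestricted order. The principal new ingredient is the area invariant of Section~\ref{sec:sketch}. It removes the nested searches and makes the overhead polynomial rather than exponential in the depth.

\section{Iterated norms and their proximal operators}

Let $T$ be a rooted tree with leaves $1,\dots,N$. Each internal node has at least two children and is labeled \emph{sum} or \emph{max}. For $\bm x\in\R^N$, put $\norm{\bm x}_{(j)}=|x_j|$ at a leaf $j$. At an internal node $\nu$, put
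\[
\norm{\bm x}_{(\nu)}=\sum_c\norm{\bm x}_{(c)}
\quad\text{or}\quad
\norm{\bm x}_{(\nu)}=\max_c\norm{\bm x}_{(c)}
\]
according to the label, where $c$ runs over the children of $\nu$. The value at the root is the \emph{iterated norm} $\norm{\bm x}_T$. Adjacent nodes with equal labels can be merged, so we assume that labels alternate. The \emph{depth} $d$ is the largest number of internal nodes on a path from the root to a leaf.

The unit balls of these norms are the Hanner polytopes in standard position \cite{hanner}. The dual norm $\norm{\cdot}^*_T$ is obtained by exchanging the two labels, so it is an iterated norm of the same depth.

For $\lambda>0$, the point
\[
\bm x=\prox_{\lambda\norm{\cdot}_T}(\bm v)
=\argmin_{\bm y}\ \lambda\norm{\bm y}_T+\tfrac12\norm{\bm y-\bm v}_2^2
\]
is characterized by $\bm z=\bm v-\bm x$ being a subgradient of $\lambda\norm{\cdot}_T$ at $\bm x$, that is,
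\begin{equation}\label{eq:opt}
\norm{\bm z}_T^*\le\lambda,\qquad
\langle\bm z,\bm x\rangle=\lambda\norm{\bm x}_T .
\end{equation}
By Moreau's decomposition \cite{moreau}, $\bm z$ is then the Euclidean projection of $\bm v$ onto the dual ball of radius $\lambda$.

The norm is nondecreasing in each $|x_j|$, so $v_j=0$ implies $x_j=0$. Such leaves can be removed in linear time without increasing the depth. We thus assume that $u_j=|v_j|>0$ for all $j$.

As in \cite{condat}, arithmetic operations and comparisons on real numbers have unit cost. Index and pointer operations are counted as well. Logarithms are to base two, $N\ge4$, and all implied constants are absolute.

\section{Analysis of the iterated norm proximal operator}

The norm of the prox, as a function of $\lambda$, will belong to the following class. A \emph{profile} is a function
\[
f=\max\{0,L_1,\dots,L_r\}\quad\text{on }[0,\infty),\qquad r\ge1,
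\]
where each $L_i$ is affine, strictly decreasing and positive at $0$. The \emph{lines} of $f$ are the $L_i$ that agree with $f$ on an interval of positive length, listed from left to right. The \emph{rate} of a line is the absolute value of its slope. The \emph{inverse} of $f$ is
\[
f^\dagger(y)=\min\{x\ge0:f(x)\le y\},\qquad y\ge0 .
\]
We write $[t]_+=\max\{t,0\}$.

\begin{lemma}[Profiles]\label{lem:profiles}
Sums and inverses of profiles are profiles, and both operations preserve pointwise order. Moreover:
\begin{enumerate}
\item[(i)] For $x,y\ge0$, we have $y<f(x)$ if and only if $x<f^\dagger(y)$. Also $f^{\dagger\dagger}=f$ and $f(f^\dagger(y))=\min\{y,f(0)\}$.
\item[(ii)] The lines of $f^\dagger$ are the inverses of those of $f$, in reverse order. A sum has at most as many lines as its summands together.
\item[(iii)] Suppose a profile is built from $s$ functions $[u_j-x]_+$, each used once, by sums, inversions and deletions of lines. Then its rates lie in $[1/s,s]$.
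\end{enumerate}
\end{lemma}
\begin{proof}
A profile is a convex piecewise affine decreasing bijection from $[0,f^\dagger(0)]$ onto $[0,f(0)]$, extended by zero. The function $f^\dagger$ is the inverse bijection, extended by zero. The number of lines equals the number of kinks in $(0,\infty)$. These observations give everything except (iii), which follows by induction: inversion replaces rates by their reciprocals, deletion creates no rate, and a rate of a sum is a nonempty sum of rates, at most one from each summand.
\end{proof}

Attach a profile to each node of $T$, from the leaves upward:
\begin{equation}\label{eq:phi}
\phi_j(x)=[u_j-x]_+,\quad
\phi_\nu=\begin{cases}
\sum_c\phi_c&\text{(sum)},\\[2pt]
\big(\sum_c\phi_c^\dagger\big)^\dagger&\text{(max)}.
\end{cases}
\end{equation}
Then attach thresholds from the root downward. The root receives $\lambda$, and a child $c$ of $\nu$ receives
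\begin{equation}\label{eq:thr}
\lambda_c=\begin{cases}
\lambda_\nu&\text{if $\nu$ is a sum node},\\
\phi_c^\dagger\big(\phi_\nu(\lambda_\nu)\big)&\text{if $\nu$ is a max node}.
\end{cases}
\end{equation}

\begin{proposition}[Thresholding formula]\label{prop:form}
The point $\bm x=\prox_{\lambda\norm{\cdot}_T}(\bm v)$ is given by
\begin{equation}\label{eq:soft}
x_j=\sign(v_j)\,[u_j-\lambda_j]_+ ,
\end{equation}
and $\norm{\bm x}_{(\nu)}=\phi_\nu(\lambda_\nu)$ at every node $\nu$.
\end{proposition}
\begin{proof}
Define $\bm x$ by \eqref{eq:soft} and let $\bm z=\bm v-\bm x$. We prove by upward induction that $\norm{\bm x}_{(\nu)}=\phi_\nu(\lambda_\nu)$ and
\[
\norm{\bm z}^*_{(\nu)}\le\lambda_\nu,\qquad
\langle\bm z,\bm x\rangle_{(\nu)}=\lambda_\nu\norm{\bm x}_{(\nu)},
\]
where the inner product is restricted to the leaves below $\nu$. At the root this is \eqref{eq:opt}. The three claims are immediate at a leaf. At a sum node they follow because all children have threshold $\lambda_\nu$ and the dual norm is a maximum.

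At a max node, let $G=\sum_c\phi_c^\dagger$ and $t=G^\dagger(\lambda_\nu)$. We apply Lemma~\ref{lem:profiles}(i) repeatedly. First, $\sum_c\lambda_c=G(t)\le\lambda_\nu$, with equality if $t>0$. This bounds the dual norm. Next,
\[
\norm{\bm x}_{(c)}=\phi_c(\phi_c^\dagger(t))=\min\{t,\phi_c(0)\},
\]
and this equals $t$ whenever $\lambda_c>0$. Since $t\le G^\dagger(0)=\max_c\phi_c(0)$, we get $\norm{\bm x}_{(\nu)}=t$. Finally,
\[
\langle\bm z,\bm x\rangle_{(\nu)}=\sum_c\lambda_c\norm{\bm x}_{(c)}=t\sum_c\lambda_c=t\lambda_\nu .
\]
\end{proof}

For the $\ell_{1,\infty}$ norm, the root value $t$ and the column thresholds are the quantities $t^\star$ and $\lambda\mu_i^\star$ of \cite[Prop.~1]{bdv}, provided the prox is nonzero.

It is convenient to express \eqref{eq:phi} and \eqref{eq:thr} through a single object. A \emph{formula} is a rooted tree whose leaves carry profiles and whose internal nodes are \emph{sum gates} or one-input \emph{inversion gates}. Every node then has a profile. The \emph{height} is the largest number of gates on a path from the root to a leaf. An \emph{argument} given to the root propagates downward: a sum gate passes its argument to all its inputs, and an inversion gate passes the value of its own profile at its argument.

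Let $\Phi$ be the formula \eqref{eq:phi}. It has a sum gate for each internal node of $T$, with inversion gates immediately above and below those that come from max nodes. Since labels alternate, no two inversion gates are adjacent. A path from the root contains at most $d$ sum gates and $d+1$ inversion gates. By \eqref{eq:thr}, \emph{the thresholds $\lambda_j$ are the arguments of the leaves of $\Phi$ when its root has argument $\lambda$}.

\section{Algorithms for computing the iterated norm proximal operator}

We first compute the profiles of small parts of $\Phi$ in full. What remains is a formula with few leaves, each holding a sorted array of lines. We evaluate it by repeatedly discarding half of an array, and we give two ways of finding a half that is safe to discard.

\subsection{Preprocessing small blocks}

\begin{lemma}[Explicit profiles]\label{lem:explicit}
Consider a formula with $s$ leaves of one line each and $O(s)$ gates. Its profile can be computed in $O(s\log 2s)$ operations. Given afterwards an argument for the root, the arguments of all its leaves can be computed within the same bound.
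\end{lemma}
\begin{proof}
Make all sums binary. Represent a profile by the sequence of pairs $(\alpha,\beta)$ giving the width and the drop of its successive sloped pieces. Store the sequence in a 2--3 tree, which allows splitting and concatenation in logarithmic time \cite{ahu}. Each tree node keeps the sum of its pairs, a pending $2\times2$ matrix to be applied to these pairs, and a pending reversal bit. A profile can then be evaluated by a read-only search in logarithmic time. Inversion reverses the sequence and exchanges $\alpha$ and $\beta$, at constant cost.

Suppose we add profiles $f$ and $g$ that come from $p$ and $q\le p$ leaves. List the at most $q$ pieces of $g$. If $g$ has the longer support, pad $f$ with a pair of zero drop. Split the sequence of $f$ at the right endpoints of the pieces of $g$, subdividing pairs where necessary. To the part corresponding to a piece of rate $\sigma$, apply $(\alpha,\beta)\mapsto(\alpha,\beta+\sigma\alpha)$. Then concatenate the parts.

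We perform these steps by splitting at the middle endpoint, recursing on both sides, and concatenating the two results. Level $i\le\log q$ of the recursion has at most $2^i$ calls, on disjoint sequences of total length at most $p+q+1$. By concavity of the logarithm, the cost is
\[
O\Big(\sum_{0\le i\le\log q}2^i\log\frac{2(p+q)}{2^i}\Big)
=O\Big(q\log\frac{p+q}{q}\Big).
\]
Now $q\log\frac{p+q}q\le(p+q)\log(p+q)-p\log p-q\log q$. The right side telescopes to $s\log s$ over the formula.

To obtain the arguments, record all memory writes and undo them in reverse order. This restores the profile of each gate before those of its inputs. One evaluation at each inversion gate then propagates the argument.
\end{proof}

Fix an integer $2\le k<N$. Call a node of $\Phi$ \emph{heavy} if it has more than $k$ leaves below it. The input of a heavy inversion gate is heavy. At each heavy sum gate, collect the non-heavy inputs greedily into groups with between $k$ and $2k$ leaves, leaving at most one smaller group. The sum of a group is a \emph{block}. Let $\Psi$ be the formula in which each block is replaced by one leaf, holding the sorted array of its at most $2k$ lines.

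\begin{lemma}[Reduction to blocks]\label{lem:reduce}
Suppose that every subformula of $\Psi$ with $M$ leaves can be evaluated at any given point in $\kappa M$ operations. Then the prox can be computed in
\begin{equation}\label{eq:reduce}
O\big(N\log k+\kappa d^2N/k\big)
\end{equation}
operations.
\end{lemma}
\begin{proof}
Heavy sum gates with the same number of sum gates above them have disjoint leaf sets. Hence there are at most $dN/k$ heavy sum gates and at most $(d+1)N/k$ blocks. Lemma~\ref{lem:explicit} builds $\Psi$ in $O(N\log k)$ operations.

Propagate the argument $\lambda$ through $\Psi$ by evaluating its inversion gates from the top down. Each leaf of $\Psi$ lies below at most $d+1$ of them, so the evaluations cost at most $\kappa(d+1)^2N/k$. Continue inside the blocks by Lemma~\ref{lem:explicit}, and apply \eqref{eq:soft}.
\end{proof}

\subsection{A general pruning algorithm}

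A leaf is \emph{closed} if it has one line and \emph{open} otherwise. The \emph{pivot} of an open leaf with $r$ lines is the abscissa where lines $\lceil r/2\rceil$ and $\lceil r/2\rceil+1$ meet. A \emph{halving} discards all lines on one side of the pivot. It can only lower the profile, and it does not change it at the pivot or on the other side. Leaves are stored as index ranges in read-only arrays, so halving or copying a leaf takes constant time.

A leaf with $r$ lines has \emph{weight} $1+\lceil\log r\rceil$, and the weight $W$ of a formula is the total weight of its leaves. Each halving reduces $W$ by at least one. The leaves of $\Psi$ have weight at most
\[
w=2+\lceil\log k\rceil .
\]

To \emph{tidy} a formula, apply the following rules from the bottom up until none applies:
\begin{itemize}
\item replace the inverse of a closed leaf by a closed leaf;
\item replace two closed leaves of the same sum gate by one leaf holding their sum, which has at most two lines;
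\item remove a sum gate that has only one input.
\end{itemize}
This takes time linear in the number of nodes. It preserves the root profile and the bound $w$, and it increases neither weight nor height. In a tidy formula every gate has an open leaf below it.

A \emph{fork} at a node with profile $f$ is a tuple $(a,b,\sP,\sQ)$ with $0\le a\le b$. Each of $\sP$ and $\sQ$ is a nonempty set of halvings of distinct leaves below the node, and we require that
\begin{itemize}
\item applying $\sP$ leaves $f$ unchanged on $[a,\infty)$;
\item applying $\sQ$ leaves $f$ unchanged on $[0,b)$.
\end{itemize}
The two intervals cover $[0,\infty)$, so one of the sets is safe for any argument. An open leaf has a fork with $a=b$ equal to its pivot.

\begin{lemma}[Transport of forks]\label{lem:fork}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose some inputs $i$ of a sum gate have forks $(a_i,b_i,\sP_i,\sQ_i)$, and let $a\le b$. Let $\sP$ be a nonempty union of sets $\sP_i$ with $a_i\le a$, and $\sQ$ a nonempty union of sets $\sQ_i$ with $b_i\ge b$. Then $(a,b,\sP,\sQ)$ is a fork at the gate.
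\item[(ii)] Suppose the input of an inversion gate has profile $f$ and fork $(a,b,\sP,\sQ)$. If $f(b)\le a'\le b'\le f(a)$, then $(a',b',\sQ,\sP)$ is a fork at the gate.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), each summand is unchanged on the required interval. For (ii), note that $f^\dagger(y)$ is the length of the interval $\{x\ge0:f(x)>y\}$. Let $\tilde f\le f$ be the profile after the halvings.

If $\sP$ is applied and $y<f(a)=\tilde f(a)$, then $\{f>y\}$ and $\{\tilde f>y\}$ both contain $[0,a]$ and agree beyond $a$. If $\sQ$ is applied and $y\ge f(b)$, then both sets lie in $[0,b)$, where $\tilde f=f$. Thus $\sP$ preserves $f^\dagger$ on $[0,f(a))$, and $\sQ$ preserves it on $[f(b),\infty)$.
\end{proof}

\begin{algorithm}
\caption{Value at $x$ of the profile of a formula $F$}
\label{alg:eval}
\begin{algorithmic}[1]
\STATE Replace $F$ by a tidied copy
\WHILE{$F$ is not a single closed leaf}
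\STATE Find a fork $(a,b,\sP,\sQ)$ at the root
\STATE Apply $\sP$ if $x\ge a$, and $\sQ$ otherwise
\STATE Tidy $F$
\ENDWHILE
\STATE Return the value of the remaining leaf at $x$
\end{algorithmic}
\end{algorithm}

Each round of Algorithm~\ref{alg:eval} preserves the root value at $x$ and lowers the weight. The algorithm therefore returns the exact value after at most $W$ rounds, however the forks are found.

\subsection{Forks from exact evaluations}\label{sec:exact}

The first implementation halves many leaves in each round. Its cost per leaf depends only on $d$ and $k$.

\begin{proposition}\label{prop:exact}
The hypothesis of Lemma~\ref{lem:reduce} holds with $\log\kappa=O(d^2+d\log w)$.
\end{proposition}
\begin{proof}
All heights are at most $D=2d+1$. In each round we build forks with $a=b$, from the bottom up, at all nodes other than closed leaves.

At an inversion gate whose input has profile $f$ and a fork at $a$, compute $f(a)$ by a recursive call of Algorithm~\ref{alg:eval}. Then use Lemma~\ref{lem:fork}(ii) with $a'=b'=f(a)$. At a sum gate, weight each input by its number of open leaves, and let $a=b$ be a weighted median of the $a_i$. It can be found in linear time \cite[Ch.~9]{clrs}. Use Lemma~\ref{lem:fork}(i) with all eligible inputs. By induction, at a node of height $h$ with $m$ open leaves, both sets of the fork have at least $2^{-h}m$ elements.

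A tidy formula with $m\ge1$ open leaves has at most $Dm$ gates, and so at most $Dm$ closed leaves. Hence $W\le(D+w)m$, and each round removes at least a fraction $\gamma=2^{-D}/(D+w)$ of the weight.

Let $E_h\ge1$ bound the cost per unit weight for formulas of height at most $h$. We have $E_0=O(1)$. In one round, each leaf belongs to at most $D$ of the subformulas that are evaluated recursively, and these have smaller height. A round therefore costs $O(DE_{h-1}W)$. Summing the geometric series over the rounds gives $E_h\le CDE_{h-1}/\gamma$ with an absolute constant $C$. We may take
\[
\kappa=wE_D=O\Big(w\big(CD2^D(D+w)\big)^D\Big).
\]
\end{proof}

\subsection{Forks from lower approximations}\label{sec:sketch}

When $a<b$, Lemma~\ref{lem:fork}(ii) needs only bounds on $f(a)$ and $f(b)$. We use this to dispense with recursion. The difficulty is that $[a,b]$ can be arbitrarily short and can contain sharp corners, so the accuracy must adapt to the shape of the curve on that interval. We measure it by the area
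\[
A_f(x,y)=\int_x^\infty[f(\xi)-y]_+\,d\xi,\qquad x,y\ge0 .
\]
This is the area under the graph of $f$ within the quadrant with lower left corner $(x,y)$. By Lemma~\ref{lem:profiles}(i),
\begin{equation}\label{eq:sym}
A_{f^\dagger}(y,x)=A_f(x,y).
\end{equation}

A \emph{$\delta$-sketch} at a node with profile $f$ consists of a fork $(a,b,\sP,\sQ)$ with $|\sP|=|\sQ|=1$ and an explicit profile $g\le f$, called the \emph{model}, such that
\begin{equation}\label{eq:inv}
\begin{gathered}
A_f(x,y)\le(1+\delta)A_g(x,y)\\
\text{for all }0\le x\le a\text{ and }0\le y\le g(b).
\end{gathered}
\end{equation}
An open leaf has a $0$-sketch with $g=f$. The next three lemmas show that sketches can be added, inverted and compressed. None of the constructions looks at $f$.

\begin{lemma}[Addition]\label{lem:add}
Suppose a sum gate has two inputs, one with a $\delta$-sketch and the other either with a $\delta$-sketch or a closed leaf. Then the gate has a $\delta$-sketch with model $g=g_1+g_2$, where a closed leaf is its own model.
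\end{lemma}
\begin{proof}
Let $a=\min a_i$ and $b=\max b_i$ over the inputs with sketches. Take $\sP$ from an input attaining the minimum and $\sQ$ from one attaining the maximum. This is a fork by Lemma~\ref{lem:fork}(i).

Let $x\le a$ and $y\le g(b)$. Choose $x'\ge b$ with $g(x')=y$, and put $y_i=g_i(x')$. Then $A_{f_i}(x,y_i)\le(1+\delta)A_{g_i}(x,y_i)$. This is trivial for a closed leaf, and otherwise it follows from $x\le a_i$ and $y_i\le g_i(b_i)$. Since $[\cdot]_+$ is subadditive and $y=y_1+y_2$,
\begin{align*}
A_{f_1+f_2}(x,y)&\le\sum_iA_{f_i}(x,y_i)\\
&\le(1+\delta)\sum_i\int_x^{x'}(g_i-y_i)\\
&=(1+\delta)A_g(x,y).
\end{align*}
\end{proof}

\begin{lemma}[Inversion]\label{lem:invert}
Let $0<\eta<1$ and $\delta\le\eta^2/4$. Suppose the input of an inversion gate has a $\delta$-sketch with fork $(a,b,\sP,\sQ)$ and model $g$. Let $\rho$ be the mean of $g-g(b)$ over $[a,b]$, with $\rho=0$ if $a=b$, and set
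\[
a'=g(b)+\eta\rho,\qquad b'=g(a).
\]
Then $(a',b',\sQ,\sP)$ and $g^\dagger$ form a $\delta/(1-\eta)$-sketch at the gate.
\end{lemma}
\begin{proof}
Let $f$ be the profile of the input. Write $y_0=g(b)$ and $\Delta=b-a$, so that $A_g(a,y_0)=\rho\Delta$. Clearly $g^\dagger\le f^\dagger$.

\emph{The fork.} Since $\rho\le g(a)-y_0$, we have $a'\le b'\le f(a)$. By Lemma~\ref{lem:fork}(ii), it remains to show that $f(b)\le a'$. If $\rho=0$, then \eqref{eq:inv} gives $A_f(a,y_0)=0$, whence $f(b)\le f(a)\le y_0=a'$.

Let $\rho>0$. Jensen's inequality gives $g(b-\Delta/2)-y_0\le\rho$. By convexity,
\[
g(b-s)-y_0\le2\rho s/\Delta\qquad(0\le s\le\Delta/2).
\]
If $f(b)>a'$, then $f(b-s)-g(b-s)>\eta\rho-2\rho s/\Delta$ for these $s$. Consequently
\begin{align*}
A_f(a,y_0)-A_g(a,y_0)&\ge\int_a^b(f-g)\\
&>\int_0^{\eta\Delta/2}\Big(\eta\rho-\frac{2\rho s}{\Delta}\Big)ds\\
&=\frac{\eta^2}{4}\rho\Delta\ \ge\ \delta A_g(a,y_0),
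\end{align*}
which contradicts \eqref{eq:inv}.

\emph{The area bound.} We have $g^\dagger(b')\le a$. By \eqref{eq:sym}, it is enough to prove
\begin{equation}\label{eq:goal}
A_f(x,y)-A_g(x,y)\le\frac{\delta}{1-\eta}A_g(x,y)
\end{equation}
for $x\le a$ and $y\le a'$. For $y\le y_0$ this follows from \eqref{eq:inv}.

Let $y_0<y\le y_0+\eta\rho$. The left side of \eqref{eq:goal} is the area between the two graphs within a quadrant. It is nonincreasing in $y$, and so it is at most $\delta A_g(x,y_0)$. As $g$ is nonincreasing, the mean of $g-y_0$ over $[x,b]$ is at least $\rho$. Thus $A_g(x,y_0)\ge\rho(b-x)$, and
\begin{align*}
A_g(x,y)\ge\int_x^b(g-y)&\ge A_g(x,y_0)-\eta\rho(b-x)\\
&\ge(1-\eta)A_g(x,y_0).
\end{align*}
This proves \eqref{eq:goal}.
\end{proof}

\begin{lemma}[Thinning]\label{lem:thin}
Let $0\le\delta\le1$ and $0<\epsilon\le1$. A $\delta$-sketch whose model has rates in $[1/N,N]$ can be turned into a $(\delta+2\epsilon)$-sketch by keeping only $O(\epsilon^{-1}\log N)$ lines of the model. These can be found by a linear scan, or by one binary search per line kept.
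\end{lemma}
\begin{proof}
Put $p=\min\{b,g^\dagger(0)\}$ and $q=g(p)=g(b)$, so that $g^\dagger(q)=p$. Keep a line of $g$ through $(p,q)$. Starting from it, scan the lines leftward, and keep a line when its rate exceeds $1+\epsilon$ times that of the last line kept. Starting from it again, scan rightward, and keep a line when its rate is less than $1/(1+\epsilon)$ times that of the last line kept. Consecutive retained rates differ by a factor greater than $1+\epsilon$, which bounds their number. The resulting profile $\hat g\le g$ has $\hat g(p)=\hat g(b)=q$.

Let $\xi\le p$, and let $L$ be the last line kept when the leftward scan has reached the piece containing $\xi$. Then $L$ touches $g$ at some $\xi_0\in[\xi,p]$. On $[\xi,\xi_0]$ the rate of $g$ is at most $1+\epsilon$ times that of $L$. Hence
\begin{align*}
g(\xi)-q&\le(1+\epsilon)\big(L(\xi)-g(\xi_0)\big)+g(\xi_0)-q\\
&\le(1+\epsilon)\big(\hat g(\xi)-q\big).
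\end{align*}
The rightward scan of $g$ is the leftward scan of $g^\dagger$. The same argument therefore gives $g^\dagger-p\le(1+\epsilon)(\hat g^\dagger-p)$ on $[0,q]$.

For $x\le p$ and $y\le q$, cutting the region along the two axis-parallel lines through $(p,q)$ yields
\[
A_g(x,y)=\int_x^p(g-q)+(p-x)(q-y)+\int_y^q(g^\dagger-p),
\]
and likewise for $\hat g$. So $A_g(x,y)\le(1+\epsilon)A_{\hat g}(x,y)$. This also holds for $p<x\le b$, where both sides vanish. The fork is unchanged, and $(1+\delta)(1+\epsilon)\le1+\delta+2\epsilon$.
\end{proof}

The second implementation halves one leaf per round and then repairs the sketches above that leaf.

\begin{proposition}\label{prop:sketch}
Let $H=(d+1)(\lceil\log N\rceil+1)$. The hypothesis of Lemma~\ref{lem:reduce} holds with $\kappa=O(H^6)$.
\end{proposition}
\begin{proof}
Take a subformula of $\Psi$ with $M$ leaves. Replace each sum gate by a balanced binary tree of sum gates, and tidy. The height is now at most $H$. Set
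\[
\eta=\frac1{2H},\qquad\epsilon=\frac1{128H^3}.
\]
We maintain a sketch at every node other than a closed leaf. At an open leaf, thin the $0$-sketch. At a gate, apply Lemma~\ref{lem:add} or Lemma~\ref{lem:invert}, and thin the result. By Lemma~\ref{lem:profiles}(iii), all models have rates in $[1/N,N]$.

We claim that a node of height $h\le H$ receives a $\delta_h$-sketch, where $\delta_h=2\epsilon(h+1)(1-\eta)^{-h}$. Since $(1-\eta)^H\ge1/2$,
\[
\delta_h\le4\epsilon(H+1)\le8\epsilon H=\eta^2/4 .
\]
The hypotheses of the three lemmas therefore hold at each step of the induction. The claim follows from $\delta_0=2\epsilon$ and $\delta_h/(1-\eta)+2\epsilon\le\delta_{h+1}$.

Each stored model has $O(\epsilon^{-1}\log N)=O(H^4)$ lines. Adding, inverting, integrating and scanning models takes time linear in their size, so the sketch of a gate costs $O(H^4)$. The sketch of a leaf costs $O(H^5)$ by binary search in its array. There are at most $HM$ gates, so initialization costs $O(H^5M)$.

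Run Algorithm~\ref{alg:eval} with the fork of the root sketch. A round halves one leaf. Only the profiles of that leaf and its ancestors change, and the tidying rules can apply only along the same path. All other sketches remain valid. Recomputing the sketches on the path costs $O(H^5)$. There are at most $wM$ rounds, and $w=O(H)$ because $k<N$.
\end{proof}

\section{Complexity and implementation}

It remains to choose the block size. In \eqref{eq:reduce}, an overhead $\kappa$ can be absorbed at a cost of only $O(\log(\kappa d^2))$ per coordinate.

\begin{theorem}[Complexity]\label{thm:main}
Given an iterated norm of depth $d$ on $\R^N$, a vector $\bm v$ and $\lambda>0$, a deterministic algorithm computes $\prox_{\lambda\norm{\cdot}_T}(\bm v)$ exactly in
\[
O\big(N\min\{d^2,\ \log d+\log\log N\}\big)
\]
operations. The same bound holds for the Euclidean projection onto $\{\bm x:\norm{\bm x}_T\le\lambda\}$.
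\end{theorem}
\begin{proof}
We consider two block sizes. If the one in use satisfies $k\ge N$, we apply Lemma~\ref{lem:explicit} to all of $\Phi$, at cost $O(N\log N)=O(N\log k)$. Otherwise we apply Lemma~\ref{lem:reduce}.

First let $k=2^{Kd^2}$ for an integer $K\ge2$, so that $w=Kd^2+2$. Proposition~\ref{prop:exact} gives $\log(\kappa d^2)\le C'd^2\log K$ with an absolute constant $C'$. Fix $K$ with $C'\log K\le K$. Then $\kappa d^2\le k$, and the cost is $O(N\log k)=O(Nd^2)$.

Next let $k=H^8$. Proposition~\ref{prop:sketch} gives $\kappa d^2=O(k)$, and the cost is $O(N\log H)=O(N(\log d+\log\log N))$.

We run whichever version has the smaller bound. The projection is $\bm v$ minus the prox of the dual norm, which is an iterated norm of the same depth.
\end{proof}

\begin{corollary}[Tensors]
Consider tensors with $N$ entries, with the mixed norm obtained by applying $\ell_1$ or $\ell_\infty$ to each mode in turn. The prox and the projection onto the ball can be computed exactly in $O(N\log\log N)$ operations, uniformly in the order and shape of the tensor. For every fixed order the cost is linear in $N$.
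\end{corollary}
\begin{proof}
Modes of size one can be ignored. The depth is at most the number of remaining modes, which is at most $\log N$.
\end{proof}

Since $d<N$, Theorem~\ref{thm:main} also gives $O(N\log N)$ for every tree. The algorithms use only the four arithmetic operations and comparisons, and they need no assumption about ties or the magnitudes of the entries. The parameters $\epsilon$ and $\eta$ affect which lines are discarded, but they introduce no error in the output. We have not optimized the constants, which are large, and we report no experiments. The claims of this paper concern worst-case complexity only.

\section{Conclusions}

The soft-thresholding description of the $\ell_{1,\infty}$ prox holds for all iterated $\ell_1/\ell_\infty$ norms, and the linear-time bound known for matrices holds at every fixed depth. For tensors of arbitrary order, area-accurate lower approximations bring the cost within a factor $O(\log\log N)$ of the time needed to read the input. We leave open whether that factor can be removed, and whether $o(N\log N)$ operations suffice for trees of arbitrary depth.

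\end{document}
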